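# A Short Proof of Recovery for Dominant NMF under Heavy Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhattacharyya, Goyal, Kannan and Pani (2016) study the recovery of $B$ from $A=BC+N$ when the noise $N$ is small only on average over large sets of columns. Their main theorem says that, under four assumptions, the algorithm TSVDNMF finds every column of $B$ to $l_1$ error $\varepsilon_0$. We give a short, elementary proof of this guarantee, with the same assumptions and the same inequalities on the constants. One correction is needed: the tolerance in the algorithm's pruning step must be lowered. With the printed tolerance the statement is false, as we show by a noiseless example. The proof needs no proximity condition, no spectral-norm bound and no convergence analysis of Lloyd's algorithm. It also shows that one greedy scan can replace pruning, SVD and $k$-means, which gives the same guarantee in $O(nd)$ time.

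## 1. Introduction

Let $A=BC+N$ be a $d\times n$ matrix, where $B$ ($d\times k$) and $C$ ($k\times n$) are non-negative. Algorithms based on separability, such as that of Arora et al. (2012), recover $B$ when the noise in each data point is small. Bhattacharyya et al. (2016), henceforth BGKP, ask only that large averages of the noise be small. Their algorithm TSVDNMF thresholds $A$, clusters the columns by SVD and $k$-means, finds characteristic rows for each cluster, and averages the columns that score highest on those rows.

TSVDNMF descends from the topic-modeling algorithm of Bansal et al. (2014). That algorithm's analysis bounds singular values and verifies the proximity condition of Kumar & Kannan (2010), in order to apply their theorem on Lloyd's iterations. Later, Bhattacharyya & Kannan (2020) recovered latent simplices by optimizing linear functions over subset averages. They assume a spectral bound on the noise and control Euclidean error, so their result does not cover the present problem.

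**Problem Definition:** Given $A$ satisfying assumptions D1–D4 below, find $\hat B$ such that, after relabeling, $\|B_{\cdot,l}-\hat B_{\cdot,l}\|_1\le\varepsilon_0$ for all $l$.

**Contributions:**

- **A short proof.** Theorem 1 is BGKP's main theorem with the pruning tolerance corrected. No assumption on the data is added. The only outside facts used in its proof are that a best rank-$k$ approximation is an orthogonal projection of the matrix, and that Lloyd's iterations never increase the $k$-means cost.
- **The correction is necessary.** Theorem 2 shows that the statement with the printed tolerance is false, even for $N=0$ and arbitrarily small $\varepsilon_0$.
- **Linear time.** Theorem 3 obtains the same error in $O(nd)$ operations. BGKP report $O((n+d)^2k)$.

## 2. Heavy noise is small in almost every entry of a row

Write $\eta$ for BGKP's constant $\varepsilon_4$. Their noise assumption is the following.

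**D4. Noise.** Every $T\subseteq[n]$ with $|T|\ge\eta n$ satisfies $\big\|\sum_{j\in T}N_{\cdot,j}\big\|_1\le\eta^2|T|$.

Until the last step of the algorithm, we need only one consequence of it. All proofs are in the Supplement that follows the references.

**Lemma 1.** *Assume D4 with $\eta\le1/3$, and put $\lambda=5\eta^2n$. Each row of $N$ has at most $\lambda$ entries above $\eta$ and at most $\lambda$ entries below $-\eta$.*

## 3. Dominant NMF model

Rows of $A$ are *features* and columns are *records*. The columns of $B$ have sum $1$, and those of $C$ have sum at most $1$.

**D1. Dominant Features.** There are disjoint sets $S_1,\dots,S_k\subseteq[d]$ with $\sum_{i\in S_l}B_{il}\ge p_0$. Each $i\in S_l$ has $B_{il}\ge\gamma$ and $B_{il'}\le\rho B_{il}$ for $l'\ne l$.

**D2. Dominant Basis Vectors.** The records are partitioned into sets $T_1,\dots,T_k$ of size at least $w_0n$. Each $j\in T_l$ has $C_{lj}\ge\alpha$ and $C_{l'j}\le\beta$ for $l'\neq l$.

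**D3. Nearly Pure Records.** Each set $P_l=\{j:C_{lj}\ge1-\eta\}$ has size at least $\varepsilon_0n$.

All constants lie in $(0,1)$ and satisfy BGKP's inequalities
$$\varepsilon<\frac{\varepsilon_0}{20},\qquad \beta+\rho\le(1-5\varepsilon)\alpha,\qquad \eta\le\min\Big\{\frac{\alpha\gamma\varepsilon}{2},\ \frac{\varepsilon_0w_0p_0}{16k^3},\ \frac{\varepsilon_0^2}{4}\Big\}.\tag{1}$$

## 4. TSVDNMF and its guarantee

Put $q=\lfloor\varepsilon_0n/2\rfloor$, $m=\lfloor\varepsilon_0n/4\rfloor$ and $\nu=\frac{1-\alpha\varepsilon}{\beta+\rho+2\alpha\varepsilon}$. The algorithm is defined only when $m\ge1$, which we assume.

1. **Thresholding.** Compute $D$ from $A$ as in Section 4.1.
2. **SVD.** Compute a best rank-$k$ approximation $D^{(k)}$ of $D$ in Frobenius norm.
3. **Clustering.** Find a $k$-means clustering of the columns of $D^{(k)}$ with cost within a factor $\kappa\ge1$ of optimal. Starting from it, run one or more Lloyd iterations on the columns of $D$. Call the result $R_1,\dots,R_k$.
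4. **Dominant features.** Let $g(i,l)$ be the $q$-th largest of the entries $A_{ij}$, $j\in R_l$. Put $i$ in $J_l$ if $g(i,l)>\gamma-2\eta$ and $g(i,l)>\nu g(i,l')$ for all $l'\ne l$.
5. **Basis vectors.** Give record $j$ the score $\sum_{i\in J_l}A_{ij}$. Let $\hat B_{\cdot,l}$ be the average of $m$ records of highest score.

### 4.1. Thresholding Procedure

The procedure has a tolerance $\tau>0$.

1. Let $f_i$ be the $(1-\varepsilon_0/2)$-fractile of row $i$ of $A$, and let $\zeta_i=\alpha f_i-2\eta$. Call $i$ *live* if $\zeta_i\ge0$.
2. For live $i$, let $W_i=\{j:A_{ij}\ge\zeta_i\}$ and set $D_{ij}=\sqrt{\zeta_i}$ for $j\in W_i$. All other entries of $D$ are zero.
3. Visit the live rows in increasing order of $|W_i|$, skipping those already pruned. Row $i$ *prunes* each later unpruned row $i'$ with
$$|W_i|\le|W_{i'}|-\tau\quad\text{and}\quad|W_i\setminus W_{i'}|\le2\tau .$$
Pruning sets $D_{i'j}=0$ for all $j\notin W_i$.

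**Constants.** BGKP print $\tau=\varepsilon_0n/8$, and we take $\tau=15\eta^2n$. They leave the approximation factor $\kappa$ unspecified. A factor of $10$ is attainable in polynomial time (Kanungo et al., 2004).

**Theorem 1.** *Assume D1–D4 and (1). With $\tau=15\eta^2n$ and $\kappa\le20$, the output of TSVDNMF satisfies, after relabeling,*
$$\|B_{\cdot,l}-\hat B_{\cdot,l}\|_1\le2\sqrt\eta\le\varepsilon_0\qquad\text{for every }l.$$
*The same holds for every pair $\tau,\kappa$ with*
$$15\eta^2n\le\tau\le\frac{\varepsilon_0p_0n}{216\,\kappa k}.\tag{2}$$

**Intuition for the proof.** Every $W_i$ nearly contains some $T_l$, and it nearly equals $T_l$ when $i\in S_l$. Pruning therefore cuts every row down to nearly one $T_l$. So $D$ is close in Frobenius norm to a matrix with $k$ distinct, well-separated columns. For such a matrix, *every* clustering of low cost is nearly correct, so we need not follow what Lloyd's iterations do. Finally, Step 5 maximizes an average over sets of $m$ records, and D4 controls all such averages at once. Comparing the maximizer with two competitors gives the error bound.

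**Discussion.** The model, the algorithm and the plan of recovering first the $T_l$ and then the dominant features are due to BGKP and Bansal et al. (2014). Lemma 4 combines two known arguments, both given in full: the cost comparison under SVD projection of Drineas et al. (2004), and the counting argument of Lei & Rinaldo (2015, Lemma 5.3), who credit an earlier version to Jin. Viewing Step 5 as an optimization over subset averages is in the spirit of Bhattacharyya & Kannan (2020). BGKP's own supplement was not available to us, so all statements about their theorem refer to the proceedings paper.

### 4.2. The printed tolerance is too large

With $\tau=\varepsilon_0n/8$, a row can keep almost $\varepsilon_0n/8$ foreign records without being pruned. Several such rows can together draw all of $P_l$ out of its cluster.

**Theorem 2.** *Fix any $\kappa\ge1$ and use $\tau=\varepsilon_0n/8$. For arbitrarily small $\varepsilon_0$, there is an instance of D1–D4 and (1), with $N=0$, $k=10$ and $p_0=w_0=\gamma=0.1$, on which Step 4 necessarily produces an empty set $J_l$. An admissible output of Step 5 then has all its columns at $l_1$ distance $1.8$ from $B_{\cdot,l}$.*

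### 4.3. Recovery without SVD

Compute the sets $W_i$ as before, and replace pruning and Steps 2–3 by the following.

**Scan.** Visit the live rows in increasing order of $|W_i|$. Keep $W_i$ if fewer than $\varepsilon_0n/2$ of its records lie in sets kept earlier. Form one cluster for each kept set. Assign each record to a kept set that contains it, or arbitrarily if there is none.

**Theorem 3.** *Under D1–D4 and (1), the scan followed by Steps 4–5 achieves the error bound of Theorem 1 in $O(nd)$ arithmetic operations and comparisons.*

## 5. Conclusion

Once the pruning tolerance is set at the scale of the noise, BGKP's guarantee follows from counting, one Frobenius-norm estimate and an exchange argument. Under their assumptions the thresholded rows already reveal the clusters, so the guarantee does not depend on the spectral step. That step may still help on data that fit the assumptions only roughly.

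## References

Arora, S., Ge, R., Kannan, R., and Moitra, A. Computing a nonnegative matrix factorization – provably. *STOC*, pp. 145–162, 2012.

Bansal, T., Bhattacharyya, C., and Kannan, R. A provable SVD-based algorithm for learning topics in dominant admixture corpus. *NIPS*, pp. 1997–2005, 2014.

Bhattacharyya, C., Goyal, N., Kannan, R., and Pani, J. Non-negative matrix factorization under heavy noise. *ICML*, PMLR 48:1426–1434, 2016.

Bhattacharyya, C. and Kannan, R. Finding a latent $k$-simplex in $O^*(k\cdot\mathrm{nnz}(\mathrm{data}))$ time via subset smoothing. *SODA*, 2020.

Drineas, P., Frieze, A., Kannan, R., Vempala, S., and Vinay, V. Clustering large graphs via the singular value decomposition. *Machine Learning*, 56:9–33, 2004.

Kanungo, T., Mount, D., Netanyahu, N., Piatko, C., Silverman, R., and Wu, A. A local search approximation algorithm for $k$-means clustering. *Computational Geometry*, 28:89–112, 2004.

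Kumar, A. and Kannan, R. Clustering with spectral norm and the $k$-means algorithm. *FOCS*, 2010.

Lei, J. and Rinaldo, A. Consistency of spectral clustering in stochastic block models. *Annals of Statistics*, 43(1):215–237, 2015.

# Supplement

## A. Proof of Theorem 1

Put $X=BC$, $a=\alpha\varepsilon$ and $b_i=\max_lB_{il}$. Let the *label* $l(i)$ be an index attaining this maximum, so that $l(i)=l$ for $i\in S_l$.

By (1), $1-\eta>\beta$, so $P_l\subseteq T_l$. Hence $|T_l|\ge\varepsilon_0n$ and $\varepsilon_0,w_0\le1/k$. Also by (1),
$$2\eta\le a\gamma,\qquad \eta\le\gamma\varepsilon_0/40,\qquad\lambda\le\varepsilon_0n/320 .$$
We always have $B_{il}C_{lj}\le X_{ij}\le b_i$. Moreover, D1 and D2 give
$$X_{ij}\le(\beta+\rho)b_i\le\alpha b_i-10\eta\qquad(i\in S_l,\ j\notin T_l).\tag{3}$$

Call a partition $R_1,\dots,R_k$ *accurate* if, after relabeling, at most $\varepsilon_0n/4$ records lie outside $\bigcup_l(R_l\cap T_l)$. We show that Steps 1–3 give an accurate partition, and that Steps 4–5 succeed on any accurate partition.

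### A.1. Thresholding

**Proof of Lemma 1.** Suppose $Z=\{j:N_{ij}>\eta\}$ is non-empty. By D4, $1\le|Z|<\eta n$. Choose a set $Z'$ disjoint from $Z$ of size $\lceil\eta n\rceil\le2\eta n$. Applying D4 to $Z\cup Z'$ and to $Z'$ gives
$$\eta|Z|\le\sum_{j\in Z}N_{ij}\le\eta^2(|Z|+2|Z'|)\le5\eta^3n.$$
The same argument applies to $-N$. ∎

**Lemma 2.** *Every live $i$ has $\zeta_i\le\alpha b_i$ and $|T_{l(i)}\setminus W_i|\le\lambda$. Every $i\in S_l$ is live, with $\zeta_i\ge0.9\,\alpha b_i$ and $|W_i\setminus T_l|\le\lambda$.*

*Proof.* By Lemma 1 and D3, row $i$ of $A$ has at most $\lambda$ entries above $b_i+\eta$, and at least $\varepsilon_0n-\lambda$ entries that are at least $b_i-2\eta$. So $f_i$ lies between these two values, and
$$\alpha b_i-4\eta\le\zeta_i\le\alpha b_i-\eta .$$
A record $j\in T_{l(i)}$ has $X_{ij}\ge\alpha b_i$, so it misses $W_i$ only if $N_{ij}<-\eta$.

For $i\in S_l$ we have $4\eta\le2ab_i\le0.1\,\alpha b_i$, which gives the lower bound on $\zeta_i$. By (3), a record outside $T_l$ enters $W_i$ only if $N_{ij}\ge6\eta$. Lemma 1 now gives both counts. ∎

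In particular, every live $i$ satisfies
$$|W_i\,\triangle\,T_{l(i)}|\le|W_i|-|T_{l(i)}|+2\lambda.\tag{4}$$

**Lemma 3.** *Assume (2). There is a matrix $M$, whose columns equal a common vector $\mu_l$ on each $T_l$, such that*
$$\|D-M\|_F^2\le4\tau\alpha k,\qquad\|\mu_l-\mu_{l'}\|_2^2\ge1.8\,\alpha p_0\quad(l\ne l').$$

*Proof.* By (2), $\tau\ge3\lambda$. First, no row $i'\in S_l$ is ever pruned. If $i$ pruned it, Lemma 2 would give $|T_{l(i)}\setminus T_l|\le\lambda+2\tau+\lambda<\varepsilon_0n$, which forces $l(i)=l$. But then $|W_i|\ge|T_l|-\lambda\ge|W_{i'}|-2\lambda$, contrary to the pruning rule.

Next let $i$ be any live row that is never pruned, and take $i_0\in S_{l(i)}$. Then $|W_{i_0}\setminus W_i|\le2\lambda$, and yet $i_0$ does not prune $i$. Hence $|W_i|<|W_{i_0}|+\tau\le|T_{l(i)}|+\lambda+\tau$, and (4) gives $|W_i\triangle T_{l(i)}|\le2\tau$.

If $i$ prunes $i'$, then $i$ itself is never pruned. Row $i'$ retains the set $W_i\cap W_{i'}$, which differs from $W_i$ in at most $2\tau$ records.

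Thus each live row $i$ of $D$ differs from some vector $\sqrt{\zeta_i}\,\mathbf 1_{T_l}$ in at most $4\tau$ places, with $l=l(i)$ for unpruned rows. Take these vectors as the rows of $M$, and set its other rows to zero. Then
$$\|D-M\|_F^2\le4\tau\alpha\sum_ib_i\le4\tau\alpha k,\qquad \|\mu_l-\mu_{l'}\|_2^2\ge\sum_{i\in S_l\cup S_{l'}}\zeta_i\ge1.8\,\alpha p_0.\qquad∎$$

### A.2. Clustering

**Lemma 4.** *Under (2), Step 3 returns an accurate partition.*

*Proof.* The $k$-means cost of a partition $R$ on a matrix $G$ is $\operatorname{cost}_G(R)=\|G(I-\Pi_R)\|_F^2$. Here $\Pi_R$ is the orthogonal projection that averages within clusters.

The matrix $M$ has rank at most $k$ and is constant on the parts of $T=(T_1,\dots,T_k)$. So both $\|D-D^{(k)}\|_F^2$ and $\operatorname{cost}_D(T)$ are at most $\|D-M\|_F^2$. Write $D^{(k)}=QD$ with $Q$ an orthogonal projection. By Pythagoras, the starting partition $R$ satisfies
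$$\operatorname{cost}_D(R)=\operatorname{cost}_{QD}(R)+\operatorname{cost}_{D-QD}(R)\le\kappa\operatorname{cost}_{QD}(T)+\|D-QD\|_F^2\le(\kappa+1)\|D-M\|_F^2 .$$
Lloyd's iterations preserve this bound. So at every stage the matrix of cluster centers $Y=D\Pi_R$ satisfies
$$\|Y-M\|_F^2\le(1+\sqrt{\kappa+1})^2\|D-M\|_F^2\le6\kappa\|D-M\|_F^2.\tag{5}$$

Call $j$ *good* if $\|Y_{\cdot,j}-M_{\cdot,j}\|_2^2<0.45\,\alpha p_0$. By (5), Lemma 3 and (2), at most $54\kappa\tau k/p_0\le\varepsilon_0n/4$ records are not good. In particular, every $T_l$ contains a good record.

By the separation in Lemma 3, good records from different sets $T_l$ have different centers, so they lie in different clusters. There are only $k$ clusters. Hence the good records of each $T_l$ all lie in one cluster, which we label $R_l$. ∎

### A.3. Features and basis vectors

Put $\delta=1-\alpha+a/3$, which lies in $(0,1)$.

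**Lemma 5.** *For an accurate partition, $S_l\subseteq J_l$. Every $i\in J_l$ has $B_{il'}\le(1-\delta)B_{il}$ for all $l'\ne l$.*

*Proof.* The cluster $R_l$ contains at least $3\varepsilon_0n/4$ records of $P_l$ and at most $\varepsilon_0n/4$ records outside $T_l$. Since $\varepsilon_0n/3\le q\le\varepsilon_0n/2$, Lemma 1 and (3) give
$$(1-\eta)B_{il}-\eta\le g(i,l)\le b_i+\eta\quad\text{for all }i,l,$$
$$g(i,l')\le(\beta+\rho)b_i+\eta\quad\text{for }i\in S_l,\ l'\ne l .$$

If $i\in S_l$, then $g(i,l)\ge(1-\eta)\gamma-\eta>\gamma-2\eta$. Also, for $l'\ne l$,
$$g(i,l)\ge b_i-2\eta\ge(1-a)b_i=\nu(\beta+\rho+2a)b_i>\nu g(i,l').$$
So $i\in J_l$.

If $i\in J_l$, then $b_i>\gamma-3\eta\ge0.9\gamma$, so $3\eta\le\frac53ab_i$. By (1), $1/\nu\le\frac{\alpha-3a}{1-a}\le\alpha-2a$. Hence, for $l'\neq l$,
$$B_{il'}\le g(i,l')+2\eta\le\frac{b_i+\eta}{\nu}+2\eta\le(\alpha-2a)b_i+3\eta\le(1-\delta)b_i .$$
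This also forces $b_i=B_{il}$. ∎

**Lemma 6.** *For an accurate partition, $\|\hat B_{\cdot,l}-B_{\cdot,l}\|_1\le2\sqrt\eta$.*

*Proof.* Let $s=\sum_{i\in J_l}B_{il}$, so that $\gamma\le s\le1$. Define the *deficit* of record $j$ as
$$h_j=\sum_{i\in J_l}(B_{il}-X_{ij}).$$
By Lemma 5, the $i$-th term is at least $\delta B_{il}(1-C_{lj})\ge0$. Therefore:

- $h_j\ge s\delta(1-C_{lj})$ for every $j$;
- $h_j\le s\eta\le\eta$ for $j\in P_l$;
- $h_j\ge10\eta$ for $j\notin T_l$, by (3) applied to one feature of $S_l$.

Let $U$ be the set chosen in Step 5, and write $h(U)$ for its average deficit. Since $m\ge\varepsilon_0n/8\ge\eta n$, D4 shows that the average score of any $m$-set $U'$ is within $\eta^2$ of $s-h(U')$. As $U$ maximizes the average score,
$$h(U)\le h(U')+2\eta^2\qquad\text{whenever }|U'|=m.\tag{6}$$

Let $x$ be the average of $1-C_{lj}$ over $U$. We apply (6) twice.

First take $U'\subseteq P_l$. Then $s\delta x\le s\eta+2\eta^2$, so
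$$\delta x\le\eta+a\eta .$$

Next obtain $U'$ from $U$ by replacing the records outside $T_l$ with unused records of $P_l$. There are enough of these, since $|P_l|\ge4m$. If a fraction $\varphi$ of $U$ is replaced, then (6) gives $9\eta\varphi\le2\eta^2$, so $\varphi\le a/9$. By D2,
$$x\le1-\alpha+\varphi\le\delta-2a/9 .$$

The average of $C_{\cdot,j}$ over $U$ is within $2x$ of the unit vector $e_l$ in $l_1$ norm. By D4, the error of $\hat B_{\cdot,l}$ is thus at most $2y$, where $y=x+\eta^2/2$. Since $\eta^2/2\le a\eta/4\le a/160$, the last two displays give $\delta y\le\eta+\frac54a\eta$ and $y+a/5\le\delta$. Using $\sqrt\eta\le1/\sqrt{40}<4/25$, we get
$$y\Big(y+\frac a5\Big)\le\eta+\frac54a\eta\le\sqrt\eta\Big(\sqrt\eta+\frac a5\Big).$$
Hence $y\le\sqrt\eta$. ∎

**Proof of Theorem 1.** Under (2), apply Lemmas 4 and 6, and note that $2\sqrt\eta\le\varepsilon_0$ by (1).

It remains to treat $\tau=15\eta^2n$ and $\kappa\le20$. If $k=1$, the partition is trivially accurate and Lemma 6 applies. If $k\ge2$, then (1) and $w_0,\varepsilon_0\le1/k$ give $\eta\le\varepsilon_0p_0/(16k^4)\le1/(16k^5)$. So
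$$15\eta^2\le\frac{15\,\varepsilon_0p_0}{256\,k^9}\le\frac{\varepsilon_0p_0}{216\cdot20\,k},$$
and (2) holds. ∎

## B. Proof of Theorem 2

**The instance.** Index the basis vectors by $0,\dots,9$. Take $19$ features, identified with unit vectors $u_0,\dots,u_9,v_1,\dots,v_9$, and put
$$B_{\cdot,0}=0.1\,(u_0+v_1+\dots+v_9),\qquad B_{\cdot,l}=0.1\,u_l+0.9\,v_l\quad(l\ge1).$$
For a large integer $t$, let $n$ be a multiple of $180t$, and set
$$\varepsilon_0=1/t,\quad\varepsilon=\varepsilon_0/40,\quad\eta=\varepsilon_0^3,\quad\alpha=(1+20\eta)/9,\quad\beta=\rho=0.01 .$$
Each $T_l$ has $n/10$ records. Split $T_0$ into sets $E_1,\dots,E_9$ of size $\varepsilon_0n/9$ and a remainder $F$. The columns of $C$ are:

- $e_l$ on $T_l$, for $l\ge1$;
- $(1-\eta)e_0+\eta e_l$ on $E_l$;
- $e_0/2$ on $F$.

With $N=0$, $S_l=\{u_l\}$ and $P_0=\bigcup_lE_l$, assumptions D1–D4 and (1) hold for large $t$.

**Thresholding.** Row $u_l$ has threshold $1/90+O(\eta)$, and $W_{u_l}=T_l$. Row $v_l$ has threshold $0.9\alpha-2\eta=0.1$. Its entries are $0.9$ on $T_l$, $0.1+0.8\eta$ on $E_l$, and below $0.1$ elsewhere. So $W_{v_l}=T_l\cup E_l$. The sizes of all these sets differ by at most $\varepsilon_0n/9<\tau$, so nothing is pruned.

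**Clustering.** Let $\mu_0$ be the common column of $D$ on $F$, and let $\mu_l$ be the common column on $T_l$ for $l\ge1$. These ten vectors are separated by an absolute constant. A column in $E_l$ has squared distance $2/90+O(\eta)$ from $\mu_l$, and at least $0.1$ from each of the other nine.

Let $M$ equal $\mu_l$ on $T_l$ for every $l$. Then $\|D-M\|_F^2=0.1\,\varepsilon_0n$. The derivation of (5) used only that $M$ is constant on each $T_l$, so it applies here. It shows that, at every stage, each $\mu_l$ is within $\sqrt{6\kappa\varepsilon_0}$ of a center. For large $t$, this matches the ten centers to the ten vectors $\mu_l$. Every Lloyd iteration therefore returns $R_0=F$ and $R_l=T_l\cup E_l$ for $l\ge1$.

**The output.** All entries of $A$ in the columns $F$ are at most $0.05<\gamma-2\eta$. Hence $J_0=\emptyset$.

For $l\ge1$ we have $|E_l|<q\le|T_l|$, so $g(i,l)=B_{il}$. Thus $u_l\in J_l\subseteq\{u_l,v_l\}$, and Step 5 returns $B_{\cdot,l}$.

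For $l=0$, every record has score zero, so Step 5 may choose $m$ records of $T_1$. Any fixed rule that breaks ties by position does so for a suitable ordering of the columns. Every output column is then some $B_{\cdot,l}$ with $l\ge1$, at $l_1$ distance $1.8$ from $B_{\cdot,0}$. ∎

Breaking ties uniformly at random also fails. The expected $u_0$-coordinate of $\hat B_{\cdot,0}$ is then at most $0.01$, while the true value is $0.1$.

## C. Proof of Theorem 3

We show by induction along the scan that kept rows have distinct labels and satisfy $|W_i\triangle T_{l(i)}|\le3\lambda$. Note that $3k\lambda=15k\eta^2n\le\varepsilon_0n/100$. While the induction hypothesis holds, Lemma 2 gives two facts.

- A row whose label $l$ is already taken shares at least $|T_l|-2\lambda\ge\varepsilon_0n/2$ records with a kept set. It is rejected.
- A row of $S_l$, when $l$ is not yet taken, shares at most $\lambda+3(k-1)\lambda<\varepsilon_0n/2$ records with the kept sets. It is kept.

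So when a row $i$ is kept, its label $l$ is new and no row of $S_l$ was visited before it. The order of the scan gives $|W_i|\le|T_l|+\lambda$, and (4) completes the induction.

By the second fact, all $k$ labels are eventually taken. Every misassigned record lies in one of the $k$ symmetric differences, so there are at most $3k\lambda$ such records. The partition is therefore accurate, and Lemma 6 gives the error bound.

For the running time, note that $k\le\min(n,d)$. Linear-time selection gives all the $f_i$ and $g(i,l)$ in $O(nd)$ operations. Counting sort and the scan also take $O(nd)$. The sets $J_l$ are found from the two largest values of $g(i,\cdot)$ in each row. They are disjoint by Lemma 5, so computing all scores takes $O(nd)$. The final selections and averages take $O(kn+kmd)=O(nd)$, since $km\le n$. ∎
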